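\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Ran}{\mathrm{R}}
\newcommand{\Proj}{\mathrm{Pr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of a criterion for maximal monotonicity in
       non-reflexive Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Suppose that a convex function on the product of a Banach space and
  its dual majorizes the duality product, and that so does its
  conjugate. Marques Alves and Svaiter showed that, under a regularity
  condition on the domain of the function, the conjugate represents a
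  maximal monotone operator. We give a short, self-contained proof of
  their theorem. Maximality is read off from a linear minorant of one
  explicit auxiliary function, and this minorant comes from one
  application of Baire's theorem and one of the Hahn-Banach theorem.
\end{abstract}

\section{Introduction}

Throughout, $X$ is a real Banach space with dual $X^*$, and
\[
  \pi(x,x^*):=\inner{x}{x^*}=x^*(x)
\]
is the duality product. We identify an operator $T:X\tos X^*$ with its
graph. A pair $(x_0,x_0^*)\in X\times X^*$ is \emph{monotonically
related} to $T$ if
\begin{equation}\label{eq:mr}
  \inner{x-x_0}{x^*-x_0^*}\geq 0,\qquad \forall (x,x^*)\in T.
\end{equation}
The operator is \emph{monotone} if each of its elements has this
property, and \emph{maximal monotone} if, in addition, no other pair
has it.

For a maximal monotone $T$, the \emph{Fitzpatrick family} $\F_T$
consists of the convex, lower semicontinuous (l.s.c.) functions on
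$X\times X^*$ that majorize $\pi$ and agree with $\pi$ on $T$. Each of
them determines $T$:

\begin{theorem}[Fitzpatrick \cite{Fitz}]\label{th:fitz}
  If $T$ is maximal monotone, then $\F_T$ has a least element
  $\varphi_T$, and $T$ is exactly the set where $h=\pi$, for every
  $h\in\F_T$.
\end{theorem}

Given $h:X\times X^*\to\R\cup\{\infty\}$, let $\J h$ be its conjugate
with the variables transposed:
\[
  \J h(x,x^*):=h^*(x^*,x)
  =\sup_{(u,u^*)\in X\times X^*}
   \inner{u}{x^*}+\inner{x}{u^*}-h(u,u^*).
\]
Burachik and Svaiter \cite{BS02} showed that
\begin{equation}\label{eq:inv}
  \J(\F_T)\subset\F_T,
\end{equation}
so every member $h$ of a Fitzpatrick family satisfies
\begin{equation}\label{eq:hjh}
  h\geq\pi,\qquad \J h\geq\pi .
\end{equation}
They later obtained a converse in reflexive spaces:

\begin{theorem}[{\cite[Theorem 3.1]{BS03}}]\label{th:bs}
  If $X$ is reflexive, then every proper, convex, l.s.c.\ function
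  satisfying \eqref{eq:hjh} belongs to $\F_T$ for some maximal
  monotone $T$.
\end{theorem}

Marques Alves and Svaiter \cite[Theorem 3.1]{MAS} gave a version of
this result for arbitrary Banach spaces. It assumes that the
projection onto $X$ of the domain of $h$ generates a cone which is a
closed subspace, and it is stated in full as Theorem~\ref{th:main}
below. Their proof replaces $h$ by its closure, separates a functional
from a value of the operator in the weak-star topology, and restricts
the problem to a plane. The conjugate of the restricted function is
then computed by a chain rule, which is derived from the
Attouch-Brezis theorem. A second use of Fenchel duality and the
existence of a minimizer in the plane complete the argument.

Voisei \cite{Voi} studied maximality through restrictions to lines and
planes, and gave a related criterion \cite[Theorem 32]{Voi} with a
brief argument that extends to locally convex spaces. That criterion
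is stated for representing functions which are l.s.c.\ in the
strong$\,\times\,$weak-star topology. Theorem~\ref{th:main} makes no
such assumption, and the fact that the closure of $h$ in this topology
still majorizes $\pi$ is obtained in \cite{MAS} only as a consequence
of the theorem. Our comparison of proofs is with \cite{MAS}, and we do
not treat locally convex spaces.

Our purpose is to prove Theorem~\ref{th:main} directly. From
\cite{MAS} we keep the use of a plane, and from the reflexive theory
\cite{BS03,SZ} the addition of a quadratic term. What changes is that
both are built into a single function, \eqref{eq:F} below, which again
majorizes a duality product, now that of $X\times\R^2$. Such a
function has a linear minorant for an elementary reason
(Proposition~\ref{pr:min}), and substituting into the resulting
inequality gives maximality. No closure of $h$ is taken, no minimizer
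is sought, and no weak-star separation is needed. The proof uses
neither the Attouch-Brezis theorem, nor a formula for the conjugate of
a sum or composition, nor any earlier theorem on monotone operators.

\section{Basic results and notation}

Let $Z$ be a Banach space. We write $\D(f):=\{f<\infty\}$ for the
domain of a function $f$, and $\Proj_Z$ for the projection of
$Z\times Z^*$ onto $Z$. The range and the adjoint of a linear map $A$
are $\Ran(A)$ and $A^*$. The plane $\R^2$ carries the inner product
$r\cdot s$ and the Euclidean norm $|s|$, and is identified with its
dual.

We use the Hahn-Banach theorem in its familiar sandwich form (see, for
instance, \cite[Chapter I]{Sim08}).

\begin{theorem}\label{th:hb}
  Let $p:Z\to\R\cup\{\infty\}$ be proper and convex, with
  $p\geq-M\|\cdot\|$ for some $M\geq0$. Then there is $w^*\in Z^*$
  such that $p(z)\geq\inner{z}{w^*}$ for all $z\in Z$.
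\end{theorem}

\noindent
Indeed,
$z\mapsto\inf\{\lambda p(w)+M\|z-\lambda w\|\mid\lambda\geq0,\ w\in\D(p)\}$
is finite, sublinear, and majorized by both $p$ and $M\|\cdot\|$, so
any of its linear minorants will do.

For l.s.c.\ functions, the next proposition is an instance of the
duality formula in \cite[Theorem 2.7.1]{Zal}; see also \cite{Sim06}
for a related result on Fitzpatrick functions. Majorizing the duality
product allows a direct proof of a few lines, in the spirit of the
Baire category proofs of local boundedness of monotone operators
\cite{Roc}. It is given in Appendix~\ref{ap:a}.

\begin{proposition}\label{pr:min}
  Let $F:Z\times Z^*\to\R\cup\{\infty\}$ be convex, with
  $F(z,z^*)\geq\inner{z}{z^*}$ everywhere. If
  $\bigcup_{\lambda>0}\lambda\,\Proj_Z\D(F)$ is a closed subspace of
  $Z$, then there is $w^*\in Z^*$ such that
  \[
    F(z,z^*)\geq\inner{z}{w^*},\qquad\forall (z,z^*)\in Z\times Z^*.
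  \]
\end{proposition}

Finally, we recall the translation of Mart\'inez-Legaz and Svaiter
\cite{MLS05}. For $h:X\times X^*\to\R\cup\{\infty\}$ and
$(x_0,x_0^*)\in X\times X^*$, put
\[
  h_{(x_0,x_0^*)}(x,x^*):=(h-\pi)(x+x_0,x^*+x_0^*)+\inner{x}{x^*}.
\]
This is a translate of $h$ plus an affine function. Its domain is
$\D(h)-(x_0,x_0^*)$, and it inherits from $h$ both convexity and the
property of majorizing $\pi$. The definition of $\J$ can be written as
\[
  (\J h-\pi)(x,x^*)=\sup_{(u,u^*)}
  -\inner{x-u}{x^*-u^*}-(h-\pi)(u,u^*),
\]
and a change of variables in the supremum gives
\begin{equation}\label{eq:tr}
  (\J h_{(x_0,x_0^*)}-\pi)(x,x^*)=(\J h-\pi)(x+x_0,x^*+x_0^*).
\end{equation}

\section{Main results}

\begin{theorem}[Marques Alves and Svaiter {\cite[Theorem 3.1]{MAS}}]
\label{th:main}
  Let $h:X\times X^*\to\R\cup\{\infty\}$ be a proper convex function
  with $h\geq\pi$ and $\J h\geq\pi$, and suppose that
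  \[
    L:=\bigcup_{\lambda>0}\lambda\,\Proj_X\D(h)
  \]
  is a closed subspace of $X$. Then the operator
  \[
    T:=\{(x,x^*)\in X\times X^*\mid \J h(x,x^*)=\inner{x}{x^*}\}
  \]
  is maximal monotone, and $\J h\in\F_T$.
\end{theorem}

\begin{proof}
  As a supremum of continuous affine functions, $\J h$ is convex and
  l.s.c. So only the maximal monotonicity of $T$ needs proof. If
  $a,b\in T$, then
  \[
    0\leq(\J h-\pi)\bigl(\tfrac{a+b}{2}\bigr)
    \leq\tfrac12\pi(a)+\tfrac12\pi(b)-\pi\bigl(\tfrac{a+b}{2}\bigr)
    =\tfrac14\pi(a-b).
  \]
  Hence $T$ is monotone.

  Let $(x_0,x_0^*)$ satisfy \eqref{eq:mr}, and put
  $g:=h_{(x_0,x_0^*)}$. By \eqref{eq:tr}, $\J g\geq\pi$, and equality
  holds at $(x,x^*)$ exactly when $(x+x_0,x^*+x_0^*)\in T$. Since
  $\J g(0,0)=-\inf g$, we will have $(x_0,x_0^*)\in T$ once we show
  that $g\geq0$.

  Fix $(y,y^*)\in X\times X^*$ and define $A:\R^2\to X$ by
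  $As:=s_1x_0+s_2y$. Let $Z:=X\times\R^2$, so that
  $Z^*=X^*\times\R^2$, and consider the convex function on
  $Z\times Z^*$
  \begin{equation}\label{eq:F}
    F\bigl((v,r),(u^*,s)\bigr):=
    g(v+As,u^*)+\tfrac12|s|^2+\tfrac12|A^*u^*-r|^2 .
  \end{equation}
  It majorizes the duality product of $Z$, because $g\geq\pi$ gives
  \[
    F\bigl((v,r),(u^*,s)\bigr)\geq
    \inner{v+As}{u^*}-s\cdot(A^*u^*-r)=\inner{v}{u^*}+r\cdot s .
  \]
  As $x_0\in\Ran(A)$, we have
  $\Proj_Z\D(F)=(\Proj_X\D(h)+\Ran(A))\times\R^2$. The cone generated
  by this set is $(L+\Ran(A))\times\R^2$, a closed subspace since
  $\Ran(A)$ is finite dimensional. Proposition~\ref{pr:min} therefore
  provides $(x^*,t)\in X^*\times\R^2$ such that
  \[
    F\bigl((v,r),(u^*,s)\bigr)\geq\inner{v}{x^*}+r\cdot t
    \qquad\text{for all } v,r,u^*,s.
  \]
  Given any $(u,u^*)\in X\times X^*$, choose $s=-A^*x^*$, $v=u-As$ and
  $r=A^*u^*+t$. With $c:=\frac12|t|^2+\frac12|A^*x^*|^2$, the left
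  side becomes $g(u,u^*)+c$ and the right side becomes
  $\inner{u}{x^*}+\inner{At}{u^*}+2c$. Thus
  \begin{equation}\label{eq:key}
    g(u,u^*)\geq\inner{u}{x^*}+\inner{At}{u^*}+c,
    \qquad\forall (u,u^*)\in X\times X^*.
  \end{equation}
  This says that $\J g(At,x^*)\leq-c$, and so
  \[
    \J g(At,x^*)\leq-c\leq t\cdot A^*x^*=\inner{At}{x^*}\leq\J g(At,x^*).
  \]
  All these terms are equal. In particular
  $(At+x_0,x^*+x_0^*)\in T$, and \eqref{eq:mr} yields
  $-c=\inner{At}{x^*}\geq0$. Hence $t=0$ and $A^*x^*=0$. Since
  $y\in\Ran(A)$, inequality \eqref{eq:key} at $(y,y^*)$ now reads
  $g(y,y^*)\geq\inner{y}{x^*}=0$, as required.
\end{proof}

The three corollaries of this theorem in \cite{MAS} follow quickly.
The first two of them are combined in the next statement.

\begin{corollary}[{\cite[Corollaries 3.2 and 3.3]{MAS}}]\label{cr:cl}
  In the setting of Theorem~\ref{th:main}, the l.s.c.\ closure of $h$
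  in the strong$\,\times\,$weak-star topology belongs to $\F_T$. If
  $h$ is itself l.s.c.\ in this topology, then $h\in\F_T$ and $T$ is
  the set where $h=\pi$.
\end{corollary}

\begin{proof}
  The function $\J h$ is finite on the nonempty set $T$, so the
  closure in question is $\J^2h$ by the biconjugate theorem. It lies
  in $\F_T$ by Theorem~\ref{th:main} and \eqref{eq:inv}. The last
  assertion follows from Theorem~\ref{th:fitz}.
\end{proof}

Let $\mathcal{H}$ be the family of proper convex functions on
$X\times X^*$ that majorize $\pi$. Mart\'inez-Legaz and Svaiter
\cite[Theorem 5]{MLS08} proved that every minimal element $h$ of
$\mathcal{H}$ satisfies $\J h\geq h$.

\begin{corollary}[{\cite[Corollary 3.4]{MAS}}]
  A minimal element $h$ of $\mathcal{H}$ for which
  $\bigcup_{\lambda>0}\lambda\,\Proj_X\D(h)$ is a closed subspace
  equals $\varphi_T$ for some maximal monotone $T$.
\end{corollary}

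\begin{proof}
  Since $\J h\geq h\geq\pi$, Theorem~\ref{th:main} applies. For the
  resulting $T$ we have $\J^2h\in\F_T$, so that
  $h\geq\J^2h\geq\varphi_T\in\mathcal{H}$. By minimality,
  $h=\varphi_T$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{pr:min}}\label{ap:a}

\begin{proof}[Proof of Proposition~\ref{pr:min}]
  Let $E:=\bigcup_{\lambda>0}\lambda\,\Proj_Z\D(F)$. As $0\in E$,
  there are $z_0^*\in Z^*$ and $m>0$ with $F(0,z_0^*)<m$ and
  $\|z_0^*\|<m$. Consider the convex subset of $E$
  \[
    B:=\{z\mid F(z,z^*)\leq m\text{ for some } z^*
    \text{ with }\|z^*\|\leq m\}.
  \]
  If $(z,z^*)\in\D(F)$, the point $\theta(z,z^*)+(1-\theta)(0,z_0^*)$
  shows that $\theta z\in B$ for all small $\theta>0$. So the Banach
  space $E$ is the union of the sets $n(B\cap-B)$, $n\geq1$. These are
  convex and symmetric, and by Baire's theorem the closure of $B$
  contains a ball $\{z\in E\mid\|z\|\leq\rho\}$ with $\rho>0$.

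  We claim that $F(z,z^*)\geq-(m/\rho)\|z\|$ everywhere. For $z=0$
  this holds because $F(0,z^*)\geq0$. So let $(z,z^*)\in\D(F)$ with
  $z\neq0$, and put $\lambda:=\|z\|/\rho$. Choose $(z_k,z_k^*)$ with
  $z_k\to-z/\lambda$, $\|z_k^*\|\leq m$ and $F(z_k,z_k^*)\leq m$. By
  convexity,
  \[
    F(z,z^*)+\lambda m\geq
    (1+\lambda)\,F\Bigl(\frac{z+\lambda z_k}{1+\lambda},
                        \frac{z^*+\lambda z_k^*}{1+\lambda}\Bigr)
    \geq\frac{\inner{z+\lambda z_k}{z^*+\lambda z_k^*}}{1+\lambda}.
  \]
  The last term tends to $0$, since $z+\lambda z_k\to0$ and $(z_k^*)$
  is bounded. This proves the claim. It remains to apply
  Theorem~\ref{th:hb} to the proper convex function
  $p(z):=\inf_{z^*}F(z,z^*)$.
\end{proof}

\end{document}
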